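# Beyond sPlot: sharp limits on the unbiased unfolding of data distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines by how much the sPlot technique can be improved. The PDFs of the discriminating variable are known, the control variable is binned, and the competing methods are those which are unbiased and treat all bins alike. If no bin expects more than $\mu$ events, none of them reduces the summed variance by more than a factor $e^{\mu}$, up to an explicit correction which vanishes for large yields. An example shows that this factor is sharp for every $\mu$. For fixed PDFs, the smallest variance is then identified up to a term negligible compared with the expected sample size, uniformly over binnings and control distributions. It results from applying the sPlot formula to whole bins instead of events.*

**Contents**

1. Introduction
2. Basics and definitions
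3. First step towards the bound: bins as events
4. The limits of unfolding
5. Conclusion

Appendix A. Bins with many events
Appendix B. Extended bound: a small bias is allowed

## 1 Introduction

This paper concerns data samples in which several species of events are mixed. Each event carries a discriminating variable $y$, whose distribution is known for every species, and a control variable $x$, whose distributions are unknown. Within a species the two are independent. The sPlot technique of Pivk and Le Diberder [1] recovers the $x$-distribution of one species by weighting each event with a function of $y$.

Section 4.2.2 of [1] concludes that the technique is optimal, because its squared error bars add up to the variance of the fitted yield. This argument leaves out the information that events sharing an $x$-bin carry about one another. The aim here is to measure that information. Among unbiased methods which treat all bins alike, compared through their variance summed over bins, the following holds.

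* With at most $\mu$ expected events per bin and large yields, the largest possible gain over sPlot is a factor $e^\mu$. The bound holds for all PDFs, and suitable PDFs approach it (Theorems 2 and 3).
* For fixed PDFs and $N$ expected events, the smallest variance is a quantity $R^*$, defined in Section 3, up to $o(N)$. It can be approached without knowledge of the $x$-distributions (Theorem 4).
* For two species with different binned $x$-distributions, sPlot reaches $R^*$ only if the analysis amounts to cut-and-count (Theorem 5).

The lower bounds derive from one finite-sample inequality, which is obtained by looking at the empty bins (Theorem 1).

The sWeights are known to be the best weights depending on $y$ alone [2, 3]; see [4] for a statistical review. Analogous weights, and the semiparametric efficiency bound for fixed distributions, belong to the theory of mixtures with varying concentrations [5, 6]. That limit corresponds to many events per bin.

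The closest work for few events per bin is that of Zhang [7, Theorems 2.3 and 2.4]. For parameters drawn independently from a fixed law, he shows that an asymptotically efficient estimator of their sum is built from the unbiased kernel of least mean variance. The quantity $R^*$ is the counterpart of his bound. The additions here are a bound valid at each individual configuration and sample size, its uniform attainment, and the sharp comparison with sPlot. The symmetry requirement comes from compound decision theory [8, 9, 10], where it is usually studied without unbiasedness.

Section 2 sets up the problem. Section 3 treats methods which handle each bin in isolation, and Section 4 treats the general case. Appendix A contains a lemma on well-populated bins. Appendix B extends the lower bound to a class of asymptotically unbiased methods.

## 2 Basics and definitions

### 2.1 Data model and sWeights

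There are $N_s$ species, with known and linearly independent PDFs $f_j(y)$. The range of $x$ is divided into $B$ bins. The notation is:

* $\lambda_{bj}\ge0$ is the expected number of events of species $j$ in bin $b$, and the array $\lambda$ is called the *configuration*;
* $\mu_b=\sum_j\lambda_{bj}$, $N_j=\sum_b\lambda_{bj}$ and $N=\sum_jN_j$;
* $c_{bj}$ is the actual number of such events, these numbers being independent Poisson variables;
* $c_b=(c_{bj})_j$ is the unobserved *content* of bin $b$, and $n_b=|c_b|$, where $|\cdot|$ is the $\ell^1$ norm;
* $\xi_b$ is the observed unordered list of the $y$ values in bin $b$. Given the species of the events, these values are independent, with densities $f_j$.

The species of interest is numbered 1. Whenever a comparison with sPlot is made, all $N_j$ are assumed positive. The covariance matrix and the sWeight of [1], evaluated at the true yields, are

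$$
(V^{-1})_{ij}=\int\frac{f_if_j}{\sum_lN_lf_l}\,dy,\qquad w=\frac{\sum_jV_{1j}f_j}{\sum_lN_lf_l}. \tag{1}
$$

The sum of $w$ over the events of bin $b$ has mean $\lambda_{b1}$. The variances of these sums add up to $V_{11}$, which is the benchmark throughout.

### 2.2 Agnostic methods

A *method* is a family $T=(T_1,\dots,T_B)$ of functions of the whole sample. It is called *agnostic* if it satisfies two conditions.

* **(U)** For every configuration, $T_b$ has finite variance and mean $\lambda_{b1}$.
* **(S)** Permuting the lists $\xi_b$ permutes the $T_b$ in the same way.

Its figure of merit is

$$
R(T)=\sum_b\operatorname{Var}T_b .
$$

An sPlot with frozen yields is agnostic. An agnostic method may also be nonlinear and may learn from all the bins.

Some control of the bias is indispensable, since $T=0$ has squared error at most $N_1\max_b\mu_b$. Condition (S) expresses the absence of prior knowledge on $x$. A method satisfying only (U) becomes agnostic when it is averaged over all relabellings of the bins. By convexity, it therefore obeys the lower bounds below for at least one ordering of the $\lambda_b$.

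Condition (U) is an identity between two convergent power series in $\lambda$, namely $e^N\mathrm E\,T_b$ and $e^N\mathrm E\,c_{b1}$. Equating coefficients gives

$$
\mathrm E[T_b\mid c_1,\dots,c_B]=c_{b1},\qquad\text{hence}\qquad R(T)=N_1+\sum_b\mathrm E\,(T_b-c_{b1})^2 . \tag{2}
$$

## 3 First step towards the bound: bins as events

A bin with $n\ge1$ events can be regarded as a single event whose species is its content $k$, with $|k|=n$. Its PDF $F_k(y_1,\dots,y_n)$ is the symmetrized product of $k_j$ factors $f_j$ for each $j$. The corresponding mean and variance of a function $t$ are written $\mathrm E_kt$ and $v_k(t)$. For $n=1$ the index $k$ is replaced by $j$.

A *kernel* of order $n$ is a symmetric function $t$ such that $\mathrm E_kt=k_1$ and $v_k(t)<\infty$ for all $|k|=n$. For nonnegative numbers $\pi_k$, define

$$
D_n(\pi)=\inf_{t}\ \pi\cdot v(t),\qquad \pi\cdot v(t)=\sum_{|k|=n}\pi_kv_k(t), \tag{3}
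$$

where $t$ runs over the kernels of order $n$.

When all $\pi_k$ are positive, the sPlot formula solves this problem. The ordered products of the $f_j$ are linearly independent, and so the $F_k$ are too. With $g=\sum_k\pi_kF_k$, one may thus set

$$
\big(V^{(n)}\big)^{-1}_{kl}=\int\frac{F_kF_l}{g},\qquad
\mathcal P_k=\frac{\sum_lV^{(n)}_{kl}F_l}{g},\qquad
t_\pi=\sum_kk_1\mathcal P_k . \tag{4}
$$

The $\mathcal P_k$ are bounded and satisfy $\mathrm E_l\mathcal P_k=\delta_{kl}$, so $t_\pi$ is a kernel. Any other kernel is $t_\pi+z$ with $\mathrm E_kz=0$ for all $k$, and then $\int z\,t_\pi g=0$. Hence $t_\pi$ is the minimizer, and

$$
D_n(\pi)=\sum_{k,l}k_1l_1V^{(n)}_{kl}-\sum_k\pi_kk_1^2,\qquad D_1(N_1,\dots,N_{N_s})=V_{11}-N_1 . \tag{5}
$$

Three rules are used below. They also hold when some $\pi_k$ vanish.

**1. Comparison Rule.** By Eq. (3), $D_n$ is nondecreasing, homogeneous of degree one and superadditive. In particular, for $\pi\neq0$,

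$$
D_n(\pi')\ge D_n(\pi)\min_{k:\,\pi_k>0}\pi'_k/\pi_k . \tag{6}
$$

**2. Finite List Rule.** For each $n$ and $\eta>0$ there are finitely many kernels $t^a$ such that

$$
\min_a\pi\cdot v(t^a)\le D_n(\pi)+\eta|\pi|\qquad\text{for all }\pi. \tag{7}
$$

Indeed, Eq. (6) shows that $D_n$ is lower semicontinuous on the simplex $|\pi|=1$. The sets $\{\pi:\pi\cdot v(t)<D_n(\pi)+\eta\}$ thus form an open cover of the simplex, and a finite subcover gives the list.

Each listed kernel has a bounded *score* $s^a=\sum_kv_k(t^a)\mathcal P_k$, where Eq. (4) is used with all $\pi_k=1$. It satisfies $\mathrm E_ks^a=v_k(t^a)$.

**3. Multinomial Rule.** If $m_{n,p}$ is the multinomial law with probability vector $p$, then

$$
D_n(m_{n,p})\ge nD_1(p). \tag{8}
$$

This follows from Hájek's projection argument [11]. Draw the species $Z_1,\dots,Z_n$ independently from $p$, and then the values $Y_i$. For a kernel $t$, the function

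$$
u(y)=\mathrm E\,t(y,Y_2,\dots,Y_n)-(n-1)p_1
$$

is a kernel of order one. The conditional mean of $t-k_1$ given $(Y_i,Z_i)$ is $u(Y_i)-\mathbf 1\{Z_i=1\}$. These $n$ projections are orthogonal, so $\mathrm E(t-k_1)^2\ge n\,p\cdot v(u)$.

Now write $\lambda_b^k/k!=\prod_j\lambda_{bj}^{k_j}/k_j!$. The expected number of bins with content $k$ is

$$
\Pi_k=\sum_be^{-\mu_b}\frac{\lambda_b^k}{k!}.
$$

A method which applies a fixed kernel $t_n$ to every bin with $n$ events, and returns zero for empty bins, has $R=N_1+\sum_n\Pi\cdot v(t_n)$. Minimizing term by term leads to

$$
\boxed{\;R^*=N_1+\sum_{n\ge1}D_n(\Pi)\;} \tag{9}
$$

where $D_n$ acts on the components with $|k|=n$. These components form the vector $\sum_b\mathrm P(n_b=n)\,m_{n,p_b}$, with $p_b=\lambda_b/\mu_b$; bins with $\mu_b=0$ are omitted. Since sPlot is one such method, Rules 1 and 3 give

$$
N_1+\sum_bD_1(\lambda_b)\ \le\ R^*\ \le\ V_{11}. \tag{10}
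$$

For positive $\lambda_{bj}$, the left side is the sum of the Cramér–Rao bounds of the individual bins.

This first step leaves two difficulties. The best kernels depend on the unknown $\Pi$, and a general method need not treat the bins in isolation.

## 4 The limits of unfolding

### 4.1 The empty-bin bound

Introduce the random quantities

$$
\widehat\Pi_k=\sum_{b\ \mathrm{empty}}\frac{\lambda_b^k}{k!}.
$$

Each is a sum of independent terms, and $\mathrm E\,\widehat\Pi_k=\Pi_k$.

**Theorem 1.** *For every agnostic method and every configuration,*

$$
\boxed{\;R(T)\ \ge\ N_1+\sum_{n\ge1}\mathrm E\,D_n(\widehat\Pi)\;} \tag{11}
$$

The proof uses the fact that a symmetric method cannot tell empty bins apart. The same fact underlies Good–Turing estimation [12, 13].

*Proof.* By (S), $T_b=\tau(\xi_b;\Xi_b)$, where $\Xi_b$ is the multiset of the other lists and $\tau$ does not depend on $b$. Let $\Psi_b$ be the multiset of the other contents. Given all the contents, the law of $\Xi_b$ depends only on $\Psi_b$.

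For a multiset $\Psi$ of $B-1$ contents, let $t_\Psi(\xi)$ be the average of $\tau(\xi;\cdot)$ under that law. By Eq. (2), the restriction of $t_\Psi$ to lists of length $n$ is a kernel. Jensen's inequality and the independence of $c_b$ and $\Psi_b$ give

$$
R(T)-N_1\ \ge\ \sum_b\sum_{k\ne0}\mathrm P(c_b=k)\ \mathrm E\,v_k(t_{\Psi_b}). \tag{12}
$$

Now $\mathrm P(c_b=k)=\mathrm P(c_b=0)\,\lambda_b^k/k!$. Using independence again, the term $(b,k)$ equals

$$
\mathrm E\Big[\mathbf 1\{c_b=0\}\,\frac{\lambda_b^k}{k!}\,v_k(t_{\Psi_b})\Big].
$$

In a given sample all empty bins have the same $\Psi_b$, namely the multiset $\Psi^\circ$ of all contents with one zero removed. The terms of Eq. (12) with $|k|=n$ therefore add up to

$$
\mathrm E\sum_{|k|=n}\widehat\Pi_k\,v_k(t_{\Psi^\circ})\ \ge\ \mathrm E\,D_n(\widehat\Pi). \tag{13}
$$

Samples with no empty bin contribute zero to both sides. Summing over $n$ ends the proof. ∎

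### 4.2 Properties of the bound

#### 4.2.1 The exponential law

**Theorem 2.** *Suppose that $\mu_b\le\mu$ for all $b$, and let*

$$
\delta^2=(e^\mu-1)\sum_j\frac{\max_b\lambda_{bj}}{N_j}\ \le\ \mu\,(e^\mu-1)\sum_j\frac1{N_j}.
$$

*For any number of species and any PDFs, every agnostic method satisfies*

$$
R(T)\ \ge\ N_1+(1-\delta)\,e^{-\mu}\,(V_{11}-N_1)\ \ge\ (1-\delta)\,e^{-\mu}\,V_{11}. \tag{14}
$$

*Proof.* One may assume $\delta<1$. Keep only the term $n=1$ in Eq. (11). One has $\Pi_j\ge e^{-\mu}N_j$ and

$$
\operatorname{Var}\widehat\Pi_j=\sum_b\lambda_{bj}^2e^{-\mu_b}(1-e^{-\mu_b})\le(1-e^{-\mu})\,\Pi_j\max_b\lambda_{bj}.
$$

Hence $\sum_j\operatorname{Var}(\widehat\Pi_j/\Pi_j)\le\delta^2$, which implies $\mathrm E\min_j\widehat\Pi_j/\Pi_j\ge1-\delta$. Two applications of Eq. (6), followed by Eq. (5), give

$$
\mathrm E\,D_1(\widehat\Pi)\ge(1-\delta)D_1(\Pi)\ge(1-\delta)e^{-\mu}(V_{11}-N_1).\qquad∎
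$$

If the bins are refined so that $\mu\to0$ at fixed yields, the bound tends to $V_{11}$. In this unbinned limit the optimality asserted in [1] holds against all agnostic methods, at any sample size.

#### 4.2.2 Sharpness

**Theorem 3.** *For every $\mu>0$ and every integer $L\ge1$, there are two PDFs, an agnostic method, and configurations with all $\mu_b=\mu$ and arbitrarily large yields, such that*

$$
R(T)/V_{11}\le e^{-\mu}+8/L .
$$

*Proof.* Let $y$ take three values, put $\varepsilon=1/(L+1)$, and choose

$$
f_1=(\varepsilon,\,1-\varepsilon,\,0),\qquad f_2=(0,\,\varepsilon,\,1-\varepsilon).
$$

Take any number of signal bins, with $\lambda_b=(\mu,0)$, and $L^2$ times as many background bins, with $\lambda_b=(0,\mu)$. Thus $N_2=L^2N_1$.

A kernel of order one is determined by its middle value $\theta$. Denoting it by $u_\theta$, one finds

$$
v_1(u_\theta)=L(1-\theta)^2,\qquad v_2(u_\theta)=\theta^2/L .
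$$

The sWeight is therefore $u_{1/2}$, and $V_{11}=N_1(1+L/2)$. Two other kernels are

$$
u_1=(1,\,1,\,-1/L),\qquad u_0=(L+1,\,0,\,0).
$$

The method sums the following weights. An event alone in its bin receives $u_{1/2}$. In a bin with $n\ge2$ events, an event receives $u_0$ if some *other* event of the bin takes the third value of $y$, and $u_1$ otherwise. Given the species, this choice is independent of the event's own $y$. The method is thus agnostic.

The one-event bins contribute $e^{-\mu}N_1L/2$ to $R-N_1$. In a signal bin with $n\ge2$, every weight equals 1 and no error is made. In a background bin with $n\ge2$, the sum of the weights is:

* $n$, with probability $\varepsilon^n$, if no event takes the third value;
* $-1/L$, with probability $nL\varepsilon^n$, if exactly one does;
* zero otherwise.

Its variance is $(n^2+n/L)\varepsilon^n\le3n(n-1)\varepsilon^n$. These bins contribute at most

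$$
\frac{L^2N_1}{\mu}\,e^{-\mu}\sum_{n\ge2}\frac{3(\mu\varepsilon)^n}{(n-2)!}
=3N_1(L\varepsilon)^2\mu\,e^{-\mu(1-\varepsilon)}\le3N_1. \tag{15}
$$

Altogether $R(T)\le e^{-\mu}N_1L/2+4N_1$, and the claim follows. ∎

For $L=100$ and $\mu=3$, the middle expression in Eq. (15) is below $0.46\,N_1$. One then obtains $R(T)<4N_1$, against $V_{11}=51N_1$ for sPlot.

#### 4.2.3 The smallest variance for given PDFs

**Theorem 4.** *Fix the PDFs and $\eta>0$. There is a constant $A$, and for each $B$ an agnostic method $T^\eta$, such that for every $B$, every configuration and every agnostic method $T$,*

$$
R(T)\ge R^*-\eta N-A,\qquad R(T^\eta)\le R^*+\eta N+A .
$$

*The constant $A$ depends only on the PDFs and $\eta$. The method $T^\eta$ does not depend on the configuration.*

No restriction is placed on the occupancies, and sparse and crowded bins may coexist.

*Proof.* Constants $C$ depend only on the PDFs and $\eta$. Appendix A provides an integer $n_0$ and kernels $t_n^\circ$ such that

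$$
m_{n,p}\cdot v(t^\circ_n)\le n\,\big(D_1(p)+2\eta\big)\qquad\text{for all }p\text{ and all }n>n_0 . \tag{16}
$$

Put

$$
H=\sum_bD_1(p_b)\,\mathrm E\big[n_b\mathbf 1\{n_b>n_0\}\big],\qquad R_0=N_1+\sum_{n\le n_0}D_n(\Pi)+H .
$$

Superadditivity, Eq. (8) and Eq. (16) give $R_0\le R^*\le R_0+2\eta N$. For each $n\le n_0$, fix a finite list as in Eq. (7). Note that $\sum_{k\ne0}\Pi_k\le N$.

*Lower bound.* By Eq. (8), the terms of Eq. (12) with $|k|>n_0$ add up to at least $H$. For $n\le n_0$, use Eq. (13). On the components with $|k|=n$, Eq. (7) yields

$$
D_n(\widehat\Pi)\ge\min_a\widehat\Pi\cdot v(t^a)-\eta|\widehat\Pi|\ge D_n(\Pi)-C|\widehat\Pi-\Pi|-\eta|\widehat\Pi| .
$$

Moreover,

$$
\operatorname{Var}\widehat\Pi_k\le\sum_be^{-\mu_b}\mu_b^{2n}\le(2n-1)!\,N .
$$

Taking expectations and summing over $n\le n_0$,

$$
R(T)\ge R_0-\eta N-C\sqrt N\ge R^*-3\eta N-C\sqrt N .
$$

*Upper bound.* The construction uses sample splitting [14]. Assign each bin to one of two halves by an independent fair coin. Empty bins return zero, and bins with $n>n_0$ use $t_n^\circ$.

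For a given half and a given $n\le n_0$, let $S^a$ be the sum of the scores $s^a(\xi_b)$ over the $n$-event bins of the *other* half. Let $\hat a$ be the first index minimizing $S^a$, and apply $t^{\hat a}$ to the $n$-event bins of the given half. No bin influences the choice of its own kernel, so (U) holds.

Conditionally on the coins and on the other half, these bins contribute $X^{\hat a}$ to the sum in Eq. (2), where

$$
X^a=\sum_{b\ \text{in the half}}\ \sum_{|k|=n}\mathrm P(c_b=k)\,v_k(t^a).
$$

For each $a$, both $X^a$ and $S^a$ are sums over $b$ of independent terms. Both have mean $\frac12\Pi\cdot v(t^a)$ and variance at most $C\sum_b\mathrm P(n_b=n)\le CN$. Since the list is finite,

$$
\begin{aligned}
\mathrm EX^{\hat a}&\le\tfrac12\min_a\Pi\cdot v(t^a)+\mathrm E\max_a|X^a-\mathrm EX^a|+2\,\mathrm E\max_a|S^a-\mathrm ES^a|\\
&\le\tfrac12\min_a\Pi\cdot v(t^a)+C\sqrt N .
\end{aligned}
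$$

Summing over the halves and over $n$, and using Eqs. (7) and (16), gives $R\le R_0+3\eta N+C\sqrt N$. Averaging the method over the coins enforces (S) and does not increase $R$.

Finally, $C\sqrt N\le\eta N+C^2/(4\eta)$. Replacing $\eta$ by $\eta/4$ gives both statements. ∎

#### 4.2.4 When sPlot reaches the bound

**Theorem 5.** *One has $R^*=V_{11}$ if and only if $\lambda_b\cdot v(w)=D_1(\lambda_b)$ for every bin. Otherwise sPlot is strictly improved by changing only its treatment of two-event bins.*

*For two species, $R^*=V_{11}$ holds exactly when all the $\lambda_b$ are proportional, or when $f_1/f_2\in[0,\infty]$ takes only two values almost everywhere on $\{f_1+f_2>0\}$.*

*Proof.* If the condition holds, the two ends of Eq. (10) coincide.

Otherwise some kernel $w-z$ of order one does better than $w$ in some bin. Here $\mathrm E_jz=0$ for all $j$. With $\gamma_j=\mathrm E_j(wz)$, expanding the square shows that $\gamma\cdot\lambda_b>0$ in that bin. By Eq. (4), there is a bounded function $\phi$ with $\mathrm E_j\phi=\gamma_j$ for all $j$. In two-event bins use the kernel

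$$
w(y)+w(y')-\alpha\,[z(y)\phi(y')+\phi(y)z(y')].
$$

The summed variance becomes

$$
V_{11}-2\alpha\sum_be^{-\mu_b}(\gamma\cdot\lambda_b)^2+O(\alpha^2),
$$

which is below $V_{11}$ for small $\alpha>0$.

For two species, let $g=N_1f_1+N_2f_2$ and $\rho=f_1/g$. By convexity, $w$ is optimal in bin $b$ exactly when

$$
\int zw\,(\lambda_{b1}f_1+\lambda_{b2}f_2)=0
$$

for all $z\in L^2(g)$ with $\mathrm E_1z=\mathrm E_2z=0$. Equivalently, the product of $w$ and $(\lambda_{b1}f_1+\lambda_{b2}f_2)/g$ lies in the span of $1$ and $\rho$.

Both factors are affine in $\rho$, and the first is not constant. The second is constant exactly when $\lambda_b$ is proportional to $(N_1,N_2)$, and then the condition holds. Otherwise the condition says that $\rho^2$ is affine in $\rho$, that is, that $\rho$ takes two values. ∎

The two-valued case is the two-slice cut-and-count analysis of Appendix A of [1].

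### 4.3 Implementation

The fixed-kernel form of the method requires only the usual sPlot tools.

1. Choose a cutoff $n_0$. Bins with more events keep fixed sWeights.
2. For each $n\le n_0$, choose positive values $\pi_k$ approximating $\Pi_k$, for instance from a simulation. With two species there are $n+1$ of them. A poor choice costs precision but creates no bias.
3. Compute the $\mathcal P_k$ of Eq. (4) and enter $T_b=\sum_kk_1\mathcal P_k(\xi_b)$ in the histogram.
4. Estimate the variance by $T_b^2-\sum_kk_1(k_1-1)\mathcal P_k(\xi_b)$, and by the sum of the squared sWeights above the cutoff. This estimate is unbiased, because $\mathrm E\,c_{b1}(c_{b1}-1)=\lambda_{b1}^2$.

Event counts are conserved, as in [1]. Indeed, $(V^{(n)})^{-1}\pi$ is the vector of ones, so $\sum_kV^{(n)}_{kl}=\pi_l$ and $\sum_k\mathcal P_k=1$. The entries of all species in a bin thus add up to $n_b$.

### 4.4 Illustration

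Large gains also occur with equal yields. Suppose that an event is tagged without error with probability $\varepsilon\in(0,1)$, and is otherwise uninformative. With $q=1-\varepsilon$,

$$
f_1=(\varepsilon,q,0),\qquad f_2=(0,q,\varepsilon).
$$

Let half of the bins have $\lambda_b=(\mu,0)$ and the other half $\lambda_b=(0,\mu)$.

If a kernel of order $n$ takes the value $\theta$ on the list with no tag, the Cauchy–Schwarz inequality gives

$$
v_{(n,0)}+v_{(0,n)}\ge\big[(n-\theta)^2+\theta^2\big]\frac{q^n}{1-q^n}\ge\frac{n^2q^n}{2(1-q^n)} .
$$

Equality is reached with $\theta=n/2$, one constant value on the lists with tags of species 1 only, and another on those with tags of species 2 only. The constraint for a mixed content $k$ costs nothing: it is met by adjusting the value on the fully tagged list, which no other content can produce. Therefore

$$
\frac{R^*-N_1}{V_{11}-N_1}=\frac{\varepsilon}{\mu q}\sum_{n\ge1}e^{-\mu}\frac{\mu^n}{n!}\,\frac{n^2q^n}{1-q^n},\qquad V_{11}-N_1=\frac{N_1q}{2\varepsilon}.
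$$

Let $\varepsilon\to0$ at a fixed number $\kappa=\mu\varepsilon$ of expected tags per bin. Under the Poisson law, $n/\mu\to1$ in mean. The averaged quantity is at most $n/\mu$, since $1-q^n\ge n\varepsilon q^{n-1}$. It follows that

$$
\frac{R^*}{V_{11}}\longrightarrow\frac{\kappa}{e^\kappa-1}.
$$

This ratio is $0.58$ for one tag per bin and $0.16$ for three.

### 4.5 Application: the yields

The lower bounds of Theorems 1, 2 and 4 also hold for $\operatorname{Var}S$, where $S$ is any estimator of $N_1$ which is invariant under permutations of the bins and is unbiased, with finite variance, at every configuration.

As in Eq. (2), the mean of $S$ given the contents is $\sum_bc_{b1}$. The function

$$
t_\Psi(\xi)=\mathrm E[S\mid\xi_b=\xi,\ \Psi_b=\Psi]-\sum_{k\in\Psi}k_1
$$

is therefore a kernel at each order. Given the contents, the lists are independent, so the conditional variance of $S$ is at least the sum $\sum_bv_{c_b}(t_{\Psi_b})$ of the variances of its projections. This gives Eq. (12), and the proofs continue unchanged.

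Conversely, fixed kernels make the $T_b$ independent, so $S=\sum_bT_b$ has variance $R(T)$. The factor $e^\mu$ is thus also the sharp limit on what such estimators can gain over the variance $V_{11}$ of the fit to $y$ alone.

## 5 Conclusion

Among unbiased methods which treat all bins alike, the room for improving sPlot is governed by the occupancy of the bins. There is none in the unbinned limit. With at most $\mu$ expected events per bin and large yields, the variance can fall by a factor approaching $e^\mu$, and by no more. For fixed PDFs the optimum is $R^*$, up to $o(N)$.

These statements assume known PDFs and independence of $x$ and $y$ within each species. They concern the summed variance, and they do not preclude further gains from smoothness in $x$. The extreme gain requires special PDFs and control distributions. Equations (9) and (10) show how much is available in a given analysis.

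## Appendix A. Bins with many events

This Appendix proves Eq. (16). Take a finite list $u^a$ of kernels of order one as in Eq. (7), with scores $s^a$. Order the $n$ events and put $r=\lceil\sqrt n\rceil$. Let $\hat a$ minimize the sum of $s^a$ over the first $r$ events. Weight these events with the first kernel of the list, and the remaining ones with $u^{\hat a}$.

Given the species, the sum of the weights has mean $k_1$ and finite variance. If the species are drawn independently from $p$, the average of $s^a$ over the first $r$ events has mean $p\cdot v(u^a)$ and variance at most $C/r$. Hence

$$
\mathrm E\,[p\cdot v(u^{\hat a})]\le D_1(p)+\eta+C/\sqrt r .
$$

The successive differences between the weight of an event and its indicator of species 1 are martingale differences. The mean squared error is therefore at most

$$
Cr+n\big(D_1(p)+\eta+C/\sqrt r\big),
$$

uniformly in $p$. Averaging over the orderings produces a kernel $t_n^\circ$ and does not increase this error. Equation (16) follows once $n_0$ is large enough.

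## Appendix B. Extended bound: a small bias is allowed

Exact unbiasedness can be relaxed when the expected contents stay in a compact range.

**Theorem 6.** *Fix the PDFs and a box $\Lambda=[a,a']^{N_s}$ with $0<a<a'$. For each $B$, let $T$ satisfy (S). Assume that, whenever all $\lambda_b\in\Lambda$,*

$$
\mathrm E\,T_b^2\le C,\qquad|\mathrm E\,T_b-\lambda_{b1}|\le\beta_B,
$$

*where $C$ is fixed and $\beta_B\to0$. Then along every sequence of such configurations with $B\to\infty$,*

$$
\sum_b\mathrm E(T_b-\lambda_{b1})^2\ge R^*-o(B).
$$

*Proof.* Keep the notation of Section 4.1, although $t_\Psi$ need no longer be a kernel. Let $Q_b$ be the law of $\Psi_b$, and let $\mathrm E^\ell$ denote the mean for one bin with expected content $\ell$.

*Step 1: $\max_b|Q_b-Q_1|\to0$.* The multisets $\Psi_b$ and $\Psi_1$ consist of a common part $\Psi$ and one independent extra content, whose law is uniformly tight. It suffices to compare $\Psi\cup\{k\}$ with $\Psi\cup\{0\}$ for each fixed $k\ne0$.

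As in the blanket argument of [15], each content can be generated, with a fixed positive probability, by a fair toss between $0$ and $k$. Condition on the $r$ bins generated in this way and on all other contents. The total variation distance is then at most that between a $\mathrm{Binomial}(r,\frac12)$ variable and its shift by one, which is at most $(r+1)^{-1/2}$. Since $r\to\infty$ in probability, the claim follows.

*Step 2: reduction to one function.* Let $h_b=\int t_\Psi\,dQ_b(\Psi)$ and $h=h_1$. The Cauchy–Schwarz inequality gives

$$
(h_b-h)^2\le|Q_b-Q_1|\int t_\Psi^2\,d(Q_b+Q_1).
$$

Apply the assumptions with $\lambda_b$ or $\lambda_1$ replaced by $\ell\in\Lambda$. Uniformly in $b$ and $\ell$,

$$
\mathrm E^\ell(h_b-h)^2\to0,\qquad \mathrm E^\ell h^2\le C,\qquad|\mathrm E^\ell h-\ell_1|\le\beta_B .
$$

Jensen's inequality and the identity $\sum_k\Pi_kk_1^2=N_1+\sum_b\lambda_{b1}^2$ then give

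$$
\sum_b\mathrm E(T_b-\lambda_{b1})^2\ge N_1+\sum_k\Pi_k\big(\mathrm E_kh^2-k_1^2\big)-o(B). \tag{17}
$$

*Step 3: passage to the limit.* Every subsequence has a further subsequence along which $\Pi_k/B\to\pi_k$ for all $k$, and $h$ converges weakly to some $t$ in $L^2(\sum_{|k|=n}F_k)$ for all $n\ge0$.

The second-moment bound controls the Poisson tails, so $\mathrm E^\ell t=\ell_1$ on $\Lambda$. Equating power series gives $\mathrm E_kt=k_1$. Since $\Pi_k/B\le(a')^{|k|}/k!$, weak lower semicontinuity and Fatou's lemma yield

$$
\liminf\frac1B\sum_k\Pi_k\big(\mathrm E_kh^2-k_1^2\big)\ge\sum_k\pi_kv_k(t)\ge\sum_{n\ge1}D_n(\pi).
$$

Each $D_n$ is upper semicontinuous, being an infimum of linear functions. A sum of fixed weights also gives $D_n(\pi')\le C'n|\pi'|$, with $C'$ independent of $n$, which controls the tail in $n$. Hence

$$
\limsup\frac{R^*-N_1}{B}\le\sum_{n\ge1}D_n(\pi).
$$

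Together with Eq. (17), this proves the theorem. ∎
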